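# Power-Mean Elicitation With Known or Unknown Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many comparisons reveal the way a decision-maker trades off harms to different groups? We study deterministic elicitation of power-mean malfare ($p\ge1$, positive weights, disutilities in $[0,1]$) from noiseless comparisons, to supremum error $\varepsilon\le1/6$. For known weights and any interval of powers, we determine the minimax query complexity to within one query. We then drop the assumption that the weights are known. For every class of power means in which at most $k$ weights vary, the cost of returning an $\varepsilon$-accurate member equals the metric entropy of the class, up to an additive $O(k+1)+\log_2\log_2\log_2(1/\varepsilon)$. Neither term can be omitted. When the power and all $n$ weights are unknown, the complexity is $n\log_2(1/\varepsilon)\pm O(n)$.

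## KEYWORDS

Comparison Queries; Power-Mean Malfare; Metric Entropy

## 1 INTRODUCTION

An AI system that distributes burdens among groups makes two value judgments: how much each group counts, and how strongly to avoid unequal harm. Weighted power means, which have an axiomatic justification as measures of malfare [2], express the first through weights $\boldsymbol w$ and the second through a power $p$. An auditor can probe both by asking the system to compare outcomes.

Becquey et al. [1] analyze this task when the weights are known. They bound the number of queries from below using the supremum distance $\Delta$, and from above using an additive majorant $\Delta^*_\uparrow$. These two bounds can be arbitrarily far apart. They also state that the upper bound is tight up to an unspecified constant once $\varepsilon$ falls below an unspecified threshold.

Unknown weights have been studied in other settings. Pardeshi et al. [9] learn power means from random samples, with guarantees relative to the sampling distribution. For linear utilities and Euclidean parameter error, Ge et al. [4] use $O(n\log(n/\varepsilon))$ comparisons, and Zilberstein et al. [10] give an $\Omega(n\log(1/\varepsilon))$ lower bound. If arbitrary yes/no questions are allowed, metric entropy governs the cost of learning [7]. We therefore ask:

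> *can comparisons attain the entropy bound, whatever the auditor already knows?*

**Our Contributions.** Our results concern noiseless comparisons and $\varepsilon\le1/6$. With known weights, we show that the upper bound of [1] is never more than one query above the optimum (Theorem 2.3). Our main result, Theorem 2.4, treats an *arbitrary* set of candidate pairs $(p,\boldsymbol w)$. It bounds the excess over the entropy and shows that both terms of this bound are needed. For entirely unknown weights, we give an explicit algorithm that is optimal up to $O(1)$ queries per group (Theorem 2.5). The general algorithm of Theorem 2.4 carries no running-time guarantee.

## 2 MALFARE ELICITATION VIA ENTROPY-GUIDED SEARCH

There are $n\ge2$ groups. An *outcome* is a disutility vector $\boldsymbol s\in[0,1]^n$, the normalization underlying Equation (1) of [1]. A *concept* is a function
$$\mathrm M_p(\boldsymbol s;\boldsymbol w)=\Big(\sum_i w_is_i^p\Big)^{1/p},\qquad 1\le p\le\infty,$$
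where the weights are positive and sum to one, and $\mathrm M_\infty(\boldsymbol s;\boldsymbol w)=\max_i s_i$. A *comparison* asks whether the true concept satisfies $\mathcal M(\boldsymbol s)\le\mathcal M(\boldsymbol s')$. Throughout, $\log$ has base 2 and all implied constants are absolute.

**Definition 2.1 (Query Complexity).** Let $\Delta(\mathcal M,\mathcal M')=\sup_{\boldsymbol s}|\mathcal M(\boldsymbol s)-\mathcal M'(\boldsymbol s)|$. A *class* $\mathcal H$ is a nonempty set of pairs $(p,\boldsymbol w)$, viewed as concepts. A weight is *free* if it is not constant over $\mathcal H$. We write $N_\varepsilon(\mathcal H)$ for the least worst-case number of comparisons with which a deterministic algorithm, promised that $\mathcal M\in\mathcal H$, returns $\hat{\mathcal M}\in\mathcal H$ with $\Delta(\hat{\mathcal M},\mathcal M)\le\varepsilon$.

**Definition 2.2 (Metric Entropy [6]).** Let $D_\varepsilon(\mathcal H)$ be the least number of subsets of diameter at most $2\varepsilon$ that cover $\mathcal H$. The *metric entropy* of $\mathcal H$ is $\log D_\varepsilon(\mathcal H)$.

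Concepts that give a correct algorithm the same answers are within $2\varepsilon$ of each other. Hence
$$N_\varepsilon(\mathcal H)\ge\lceil\log D_\varepsilon(\mathcal H)\rceil. \tag{1}$$
This bound also holds for arbitrary yes/no questions and arbitrary output functions.

We begin in the setting of [1]. There, $\Delta^*_\uparrow(p,q;\boldsymbol w)$ is the least upper bound on $\Delta(\mathrm M_p(\cdot;\boldsymbol w),\mathrm M_q(\cdot;\boldsymbol w))$ that is additive over adjacent intervals of powers.

**Theorem 2.3 (Known Weights, to Within One Query).** *Fix $\boldsymbol w$, $1\le q<p\le\infty$ and $0<\varepsilon\le1/6$. Let $\mathcal H=[q,p]\times\{\boldsymbol w\}$ and $U=\lceil\log\lceil\Delta^*_\uparrow(p,q;\boldsymbol w)/(2\varepsilon)\rceil\rceil$. Then*
$$U-1\le N_\varepsilon(\mathcal H)\le U,$$
*and both values occur. For $n$ equal weights, $\Delta^*_\uparrow$ lies between $0.9$ and $1$ times $\Lambda(p)-\Lambda(q)$, where*
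$$\Lambda(r)=\begin{cases}\big(1+\ln(r/\ln n)\big)/e,& r\le\ln n,\\ n^{-1/r},& r\ge\ln n.\end{cases}$$

For $n\ge3$ equal weights and the interval $[1,\infty]$, this gives $\log(1/\varepsilon)+\log(1+\ln\ln n)\pm O(1)$ queries. By contrast, the non-asymptotic lower bound of [1] never exceeds $\log(1/\varepsilon)$.

**Theorem 2.4 (Minimax Query Complexity of Every Class).** *Let $0<\varepsilon\le1/6$. Every class $\mathcal H$ with at most $k$ free weights satisfies*
$$\log D_\varepsilon(\mathcal H)\le N_\varepsilon(\mathcal H)\le\log D_\varepsilon(\mathcal H)+\log\log\log\tfrac1\varepsilon+O(k+1),$$
*and also $N_\varepsilon(\mathcal H)\le\log D_{\varepsilon/200}(\mathcal H)+O(k+1)$. Moreover, for each such $\varepsilon$:*

*(a) for every $k\ge2$, some class on $k$ groups has $D_\varepsilon\le k$ and $N_\varepsilon\ge\lfloor k/2\rfloor$;*

*(b) some class on two groups has $D_\varepsilon=1$ and $N_\varepsilon\ge\log\log\log(1/\varepsilon)-O(1)$.*

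Part (a) holds for arbitrary output functions. Part (b) uses the requirement that the output belong to $\mathcal H$.

**Theorem 2.5 (Unknown Weights).** *Let $1\le q\le p\le\infty$ with $q$ finite, let $\tau=1/q-1/p$, and let $0<\varepsilon\le1/6$. If $\mathcal H$ consists of all concepts on $n$ groups with power in $[q,p]$, then*
$$N_\varepsilon(\mathcal H)=(n-1)\log\frac1\varepsilon+\log\Big(1+\frac\tau\varepsilon\Big)\pm O(n).$$

## 3 PROOFS

We describe a concept by its reciprocal power $t\in[0,1]$ and the values $v_i=\mathcal M(\boldsymbol e_i)=w_i^t$. With $\circ$ denoting the coordinatewise product,
$$\mathcal M(\boldsymbol s)=\|\boldsymbol v\circ\boldsymbol s\|_{1/t},\qquad\|\boldsymbol v\|_{1/t}=1.$$
For $c\ge0$, comparing $\boldsymbol s$ with $\min(c,1)\boldsymbol 1$ tests whether $\mathcal M(\boldsymbol s)\le c$. In particular, if some $w_i$ is known, the test $\mathcal M(\boldsymbol e_i)\le w_i^c$ decides whether $t\ge c$.

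We will also use the fact that, for an integer $R\ge0$,
$$|\{\boldsymbol z\in\mathbb Z^m:\|\boldsymbol z\|_1\le R\}|\le2^m\tbinom{R+m}{m}\le2^{R+2m}. \tag{2}$$

### 3.1 Known Weights

Let $K$ be a nonempty set of groups with known weights. On outcomes supported in $K$, a concept depends only on $t$. Let $d_K(t,t')$ be the supremum distance over these outcomes, and define
$$A_K=\Big\{-\ln\sum_{i\in I}w_i:\emptyset\ne I\subseteq K\Big\},\qquad L_K(t,t')=\Big|\int_t^{t'}\max_{a\in A_K}ae^{-a\theta}\,d\theta\Big|.$$

**Lemma 3.1 (Length and Distance).** *We have $d_K(t,t')=\max_{a\in A_K}|e^{-at}-e^{-at'}|\le L_K(t,t')$. If $d_K(t,t')\le1/3$, then $L_K(t,t')\le2d_K(t,t')$.*

*Proof.* The formula for $d_K$ is stated in [1] when $K$ contains all groups. To prove it in general, let $1\le q<p<\infty$ and take a maximizer of $\mathrm M_p-\mathrm M_q\ge0$ among outcomes supported in $K$. Suppose it has a coordinate $x=s_i\in(0,1)$. If all other coordinates vanish, the objective is linear and increasing in $x$, a contradiction. Otherwise its derivative in $x$ has the sign of
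$$\psi=(p-1)\ln(x/\mathrm M_p)-(q-1)\ln(x/\mathrm M_q),$$
so $\psi=0$. Put $\mu_r=w_i(x/\mathrm M_r)^r<1$. Then $\mu_p/\mu_q=\mathrm M_q/\mathrm M_p\le1$, and
$$x\psi'=(p-1)(1-\mu_p)-(q-1)(1-\mu_q)>0.$$
Thus $x$ is a strict local minimum, again a contradiction. The maximizer is therefore a $0/1$ vector, which gives the formula. The case $p=\infty$ follows by monotone limits, and $d_K\le L_K$ follows by integration.

Now let $t<t'$ and $d_K(t,t')\le1/3$. Suppose first that no $a\in A_K$ has $at<1<at'$. Then each $a$ satisfies $a\theta\le1$ throughout $[t,t']$, or $a\theta\ge1$ throughout. The function $ze^{-z}$ increases up to $1$ and decreases afterwards. So the maximum in the integrand is always attained by the largest $a$ of the first kind or the smallest of the second. Each of these contributes at most $d_K$.

Otherwise, let $x=at<1<y=at'$. From $e^{-x}-e^{-y}\le1/3$ we get $x>1/3$ and $y<4$. Let $\varphi(z)=2(1-e^{1-z})-\ln z$. The function $z\varphi'(z)=2ze^{1-z}-1$ is positive on $[1/3,1]$ and decreasing on $[1,4]$. Since $\varphi(1)=0<\varphi(4)$, we obtain $\varphi(x)\le0\le\varphi(y)$. The integrand is at most $1/(e\theta)$, so
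$$L_K(t,t')\le\ln(y/x)/e\le2(e^{-x}-e^{-y})\le2d_K(t,t').\qquad\square$$

*Proof of Theorem 2.3.* Let $K$ contain all groups. The length $L_K$ is additive and dominates $d_K$. Any additive bound dominates the sum of $d_K$ over every partition, and these sums tend to $L_K$ as the mesh shrinks, because $A_K$ is finite. Hence $\Delta^*_\uparrow(p,q;\boldsymbol w)$ equals $L=L_K(1/p,1/q)$.

The upper bound is that of [1]. Cut the interval into $\lceil L/(2\varepsilon)\rceil$ pieces of length at most $2\varepsilon$, locate $t$ by binary search, and return the $L_K$-midpoint of its piece.

By Lemma 3.1, a set of diameter at most $2\varepsilon\le1/3$ lies in an interval of length at most $4\varepsilon$. Thus $D_\varepsilon\ge L/(4\varepsilon)$, and (1) gives $N_\varepsilon\ge U-1$.

For two equal weights, $d_K=L_K$, so the same argument gives $N_\varepsilon=U$. For eight equal weights, the maximizing $a$ switches from $\ln8$ to $\ln4$ at $\theta=\log(3/2)$. Take a short interval with this point in the interior of one of its two $L_K$-halves. That half has $d_K<L/2$. Moving the midpoint slightly into the other half puts it at distance less than $L/2$ from both ends. For $\varepsilon$ just below $L/2$, we then have $N_\varepsilon=0$ and $U=1$.

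Finally, take $n$ equal weights. If $1/\theta\ge\ln n$, the integrand is $n^{-\theta}\ln n$. If $1\le1/\theta\le\ln n$, some $a\in A_K$ has $a\theta\in[0.65,1.35]$, since consecutive values of $\ln(n/j)$ differ by at most $\ln2$. The integrand then lies between $0.9/(e\theta)$ and $1/(e\theta)$. Integrating proves the last claim. $\square$

### 3.2 The Geometry of Unknown Weights

We first measure the effect of changing $t$ with $\boldsymbol v$ fixed. Let $g_t(x,y)=\|(x,y)\|_{1/t}$, which is nondecreasing in $t$. For $a,b>0$, let $d_{a,b}(t,t')$ be the maximum of $|g_t-g_{t'}|$ on $[0,a]\times[0,b]$.

**Lemma 3.2 (Changing the Power).** *Let $\beta=\min(a,b)$, $Z=|\ln(a/b)|$, $\gamma=1/(1+Z)$ and $\lambda(t)=-\ln(1-t+\gamma)$. Then*
$$\frac\beta{11}\Big(1-e^{-|\lambda(t)-\lambda(t')|}\Big)\le d_{a,b}(t,t')\le4\beta\,|\lambda(t)-\lambda(t')|. \tag{3}$$
*If $\boldsymbol y\in\mathbb R^m_{\ge0}$ has $\|\boldsymbol y\|_{1/t}\le1$ and $y_i\le b$ for $i\ge2$, then*
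$$\big|\|\boldsymbol y\|_{1/t}-\|\boldsymbol y\|_{1/t'}\big|\le m\,d_{1,b}(t,t'). \tag{4}$$

*Proof.* By symmetry, assume $a\ge b$ in (3). With $p=1/t$, we have $\partial_tg_t=g_tH(\mu)$, where $\mu=y^p/(x^p+y^p)$ and $H$ is the binary entropy in nats. This derivative is symmetric, homogeneous of degree one, and increasing in the smaller argument. Its maximum on the box is therefore attained at a point $(be^z,b)$ with $0\le z\le Z$.

At any such point, $be^z\le g_t\le2be^z$ and $\mu=1/(1+e^{pz})$. Using $\mu\ln(1/\mu)\le H(\mu)\le\mu(1+\ln(1/\mu))$ and $\ln(1+e^z)\ge(1+z)/2$, we obtain
$$\tfrac b4(1+z)e^{-(p-1)z}\le\partial_tg_t\le2b(1+pz)e^{-(p-1)z}.$$
The right side is at most
$$2b\big(1+ze^{-(p-1)z}\big)\le2b\min\Big\{\frac1\gamma,\frac1{1-t}\Big\}\le4b\lambda'(t),$$
which proves the upper bound.

For the lower bound, let $t<t'$ and take $z=\max\{0,1/(1-t+\gamma)-1\}\le Z$. Then $(1/\theta-1)z\le1$ for all $\theta\in(t,t']$. At the point $(be^z,b)$, integration gives
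$$g_{t'}-g_t\ge\frac{b(t'-t)}{4e(1-t+\gamma)}=\frac b{4e}\Big(1-e^{\lambda(t)-\lambda(t')}\Big).$$

For (4), use $\|(y_1,\dots,y_j)\|_{1/t}=g_t(\|(y_1,\dots,y_{j-1})\|_{1/t},y_j)$. Since $g_{t'}$ is 1-Lipschitz in its first argument, each new coordinate adds at most $d_{1,b}(t,t')$ to the difference. $\square$

Next we fix the power. In logarithmic coordinates, the supremum distance is locally equivalent to a norm, with constants independent of the power and the dimension. For $1\le P<\infty$ and $\boldsymbol u\in\mathbb R^m_{>0}$, define
$$\nu(\boldsymbol z)=\sup\Big\{\frac{\sum_i|z_i|y_i^P}{\|\boldsymbol y\|_P^{P-1}}:\boldsymbol 0\le\boldsymbol y\le\boldsymbol u,\ \boldsymbol y\ne\boldsymbol 0\Big\}.$$
This is a norm, and it is nondecreasing in each $|z_i|$.

**Lemma 3.3 (Changing the Weights).** *For positive vectors $\boldsymbol x,\boldsymbol x'$, let $F(\boldsymbol s)=\|\boldsymbol x\circ\boldsymbol s\|_P$, $F'(\boldsymbol s)=\|\boldsymbol x'\circ\boldsymbol s\|_P$ and $z_i=\ln(x_i'/x_i)$.*

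*(i) If $\boldsymbol x,\boldsymbol x'\le e\boldsymbol u$, then $\Delta(F,F')\le e\,\nu(\boldsymbol z)$.*

*(ii) If $\boldsymbol x,\boldsymbol x'\ge\boldsymbol u$, then $\Delta(F,F')\ge\nu(\boldsymbol z)/2$.*

*(iii) There is a positive vector $\boldsymbol\alpha$, depending only on $P$ and $\boldsymbol u$, such that $\frac1m\sum_i|z_i|/\alpha_i\le\nu(\boldsymbol z)\le\max_i|z_i|/\alpha_i$ for all $\boldsymbol z$.*

*Proof.* (i) For $\boldsymbol s\neq\boldsymbol 0$ and $\theta\in[0,1]$, let $\boldsymbol y=\boldsymbol x\circ e^{\theta\boldsymbol z}\circ\boldsymbol s\le e\boldsymbol u$. The derivative of $\|\boldsymbol y\|_P$ in $\theta$ is $\sum_iz_iy_i^P/\|\boldsymbol y\|_P^{P-1}$. By homogeneity, its absolute value is at most $e\,\nu(\boldsymbol z)$.

(ii) Assume $\boldsymbol z\ne\boldsymbol 0$. After exchanging $\boldsymbol x$ and $\boldsymbol x'$ if necessary, the positive part satisfies $\nu(\boldsymbol z^+)\ge\nu(\boldsymbol z)/2$. In the supremum for $\nu(\boldsymbol z^+)$ we may take $\boldsymbol y$ supported where $z_i>0$. For such $\boldsymbol y$, the outcome $s_i=y_i/x_i$ has $F(\boldsymbol s)=\|\boldsymbol y\|_P$. Hölder's inequality gives
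$$F'(\boldsymbol s)\ge\frac{\sum_ie^{z_i}y_i^P}{\|\boldsymbol y\|_P^{P-1}}\ge F(\boldsymbol s)+\frac{\sum_iz_iy_i^P}{\|\boldsymbol y\|_P^{P-1}}.$$

(iii) This is the finite-dimensional form of Lozanovskii's factorization [8], whose standard proof we recall. Let $\boldsymbol\alpha$ maximize $\prod_i\alpha_i$ over the nonnegative part of the unit ball of $\nu$. The upper bound follows from monotonicity. For nonnegative $\boldsymbol z$ in the ball, the derivative of $\sum_i\ln\alpha_i$ in the direction $\boldsymbol z-\boldsymbol\alpha$ is nonpositive, so $\sum_iz_i/\alpha_i\le m$. $\square$

### 3.3 Searching an Arbitrary Class

**Definition 3.4 (Ladders and Plans).** A *plan* examines a sequence of finite lists of comparisons, called *ladders*. The *reading* of a ladder is its number of "no" answers. Each ladder is chosen from the earlier readings. For every concept consistent with those readings, its "no" answers must precede its "yes" answers. The *record* of a concept is its full sequence of readings.

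A single comparison is a ladder. So is a list of tests $\mathcal M(\boldsymbol s)\le c_j$ with increasing thresholds $c_j$. The next lemma uses the telescoping argument of Fredman's sorting algorithm [3].

**Lemma 3.5 (Finding the Record).** *If a plan uses at most $\ell$ ladders and has $R$ distinct records on $\mathcal H$, then the record of any $\mathcal M\in\mathcal H$ can be found with at most $\log R+2\ell$ comparisons.*

*Proof.* Gilbert and Moore [5] show that, given positive probabilities $\pi_j$ on a finite ordered set, threshold questions can identify item $j$ in at most $\log(1/\pi_j)+2$ steps. A threshold question about a reading is one comparison. Suppose that $R'$ records extend the readings found so far, and that $R'_j$ of them continue with $j$. Search with $\pi_j=R'_j/R'$. The logarithms telescope to $\log R$. $\square$

It remains to find a plan whose records determine the concept accurately, yet take few values on any set of small diameter.

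**Lemma 3.6 (A Universal Plan).** *Let $m\ge2$ and $0<\varepsilon\le1/6$. There is a plan for all concepts on $m$ groups, with at most $3m+2$ ladders, such that:*

*(i) concepts with the same record are within $\varepsilon/2$ of each other;*

*(ii) a set of diameter at most $2\varepsilon$ has at most $2^{O(m)}\log\log(1/\varepsilon)$ records;*

*(iii) a set of diameter at most $\varepsilon/100$ has at most $2^{O(m)}$ records.*

*Proof.* Let $\eta=1/\lceil400m^2/\varepsilon\rceil$. The plan has four stages.

**Stage 1: the heaviest group.** Use $m-1$ comparisons to find a group with largest $v_i$, and call it group 1. Thus $v_1\ge1/m$. Let $B=\mathcal M(\boldsymbol 1-\boldsymbol e_1)$. Read $a=\eta\lceil v_1/\eta\rceil$ and $b=\eta\lceil B/\eta\rceil$, both of which are at most 1.

If $b\le\varepsilon/4$, stop. In that case the triangle inequality gives $|\mathcal M(\boldsymbol s)-s_1|\le B\le\varepsilon/4$ for all $\boldsymbol s$, so (i) holds.

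**Stage 2: the power.** For $(x,y)\in[0,a]\times[0,b]$, let $\boldsymbol s(x,y)$ assign $x/a$ to group 1 and $y/b$ to all other groups. Its malfare is $g_t(v_1x/a,By/b)$, so
$$g_t(x,y)-2\eta\le\mathcal M(\boldsymbol s(x,y))\le g_t(x,y). \tag{5}$$
Set $t_0=0$. While $d_{a,b}(t_j,1)>3\eta$, choose $t_{j+1}>t_j$ with $d_{a,b}(t_j,t_{j+1})=3\eta$. By (3), this ends at some $t_J$. Put $t_{-1}=0$ and $t_{J+1}=1$.

For $1\le j\le J$, pick a point $(x,y)$ where $g_{t_j}-g_{t_{j-1}}=3\eta$, and ask whether $\mathcal M(\boldsymbol s(x,y))\le g_{t_{j-1}}(x,y)$. By (5), the answer is yes if $t\le t_{j-1}$ and no if $t\ge t_j$. A yes thus forces all later answers to be yes, so these tests form a ladder. Reading $j$ implies $t\in[t_{j-1},t_{j+1}]$.

Set $\hat t=t_{j+1}>0$ and $P=1/\hat t$, so that $d_{a,b}(t,\hat t)\le6\eta$. Since $a\ge1/m$, homogeneity gives $d_{1,b}\le m\,d_{a,b}$. By (4),
$$\big|\mathcal M(\boldsymbol s)-\|\boldsymbol v\circ\boldsymbol s\|_P\big|\le6m^2\eta\le\varepsilon/32.$$

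**Stage 3: coarse weights.** Let $h=\varepsilon m^{-\hat t}/32$, $x_i=\max(v_i,h)$ and $F(\boldsymbol s)=\|\boldsymbol x\circ\boldsymbol s\|_P$. Since $\|\boldsymbol x-\boldsymbol v\|_P\le\varepsilon/32$,
$$\Delta(\mathcal M,F)\le\varepsilon/16. \tag{6}$$
For each $i$, read $\ell_i=\lceil\ln(x_i/h)\rceil$ using thresholds on $v_i$. Put $u_i=he^{\ell_i-1}$, so that $\boldsymbol u\le\boldsymbol x\le e\boldsymbol u$.

**Stage 4: fine weights.** Take $\boldsymbol\alpha$ from Lemma 3.3 for this $P$ and $\boldsymbol u$. For each $i$, read $\lceil8\ln(x_i/h)/(\varepsilon\alpha_i)\rceil$, again using thresholds on $v_i$.

**Accuracy.** If two concepts share all readings, then $z_i=\ln(x_i'/x_i)$ satisfies $|z_i|\le\varepsilon\alpha_i/8$. By Lemma 3.3 and (6), their distance is at most $(e+1)\varepsilon/8<\varepsilon/2$. This proves (i).

**Counting records.** Let $S$ have diameter at most $2\varepsilon$. For each stage, we count its possible results among members of $S$ that share all earlier readings.

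In Stage 1, each of $v_1$ and $B$ varies by at most $2\varepsilon$ once group 1 is fixed. There are thus $2^{m-1}O(m^4)$ results.

In Stage 2, (5) shows that any two of the concepts have $d_{a,b}(t,t')\le\delta$, where $\delta=\operatorname{diam}S+2\eta\le3\varepsilon$. Let $\Gamma=4\beta|\lambda(t)-\lambda(t')|$, in the notation of Lemma 3.2. By (3), each step of the sequence $t_0,\dots,t_J$ increases $4\beta\lambda$ by at least $3\eta$. The two readings therefore differ by at most $2+\Gamma/(3\eta)$. There are two cases.

- If $\delta\le\beta/22$, then (3) gives $1-e^{-|\lambda(t)-\lambda(t')|}\le11\delta/\beta\le1/2$. Hence $|\lambda(t)-\lambda(t')|\le22\delta/\beta$ and $\Gamma\le88\delta$. There are $O(m^2)$ readings.
- If $\delta>\beta/22$, then $\Gamma\le88\delta\ln(2+Z)$, since $\lambda(1)-\lambda(0)=\ln(2+Z)$. Also $Z\le\ln\max\{m,4/\varepsilon\}$. There are $O(m^3\log\log(1/\varepsilon))$ readings.

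If $\operatorname{diam}S\le\varepsilon/100$, then $\delta\le\varepsilon/100+\varepsilon/800<\varepsilon/88<b/22$. The second case then forces $\beta=a$ and $Z\le\ln m$, so there are only $O(m^3)$ readings.

In Stage 3, any two of the concepts have $\Delta(F,F')\le3\varepsilon$ by (6). For an integer $j\ge1$, let $I_j=\{i:x_i\ge e^jx_i'\}$. Set $s_i=e^jh/x_i\le1$ on $I_j$ and $s_i=0$ elsewhere. Then $F(\boldsymbol s)=e^jh|I_j|^{\hat t}$ and $F'(\boldsymbol s)\le h|I_j|^{\hat t}$, so
$$\frac{|I_j|}m\le\Big(\frac{|I_j|}m\Big)^{\hat t}\le\frac{96}{e^j-1}.$$
Summing over $j$, and then exchanging the two concepts, gives $\sum_i|\ln(x_i/x_i')|=O(m)$. The reading vectors thus differ by $O(m)$ in $\ell_1$ norm. By (2), there are $2^{O(m)}$ results.

In Stage 4, Lemma 3.3(ii) gives $\nu(\boldsymbol z)\le6\varepsilon$, so $\sum_i|z_i|/\alpha_i\le6\varepsilon m$. The reading vectors differ by at most $49m$ in $\ell_1$ norm, and there are again $2^{O(m)}$ results.

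Multiplying the four counts proves (ii) and (iii). $\square$

*Proof of Theorem 2.4.* The lower bound is (1). For the upper bounds, we build a plan with $O(k+1)$ ladders in which equal records imply distance at most $\varepsilon$. Let $K$ be the set of groups whose weights are not free. If $K$ is empty, use Lemma 3.6 with $m=n\le k$.

Otherwise, cut $[0,1]$ into intervals of $L_K$-length $\varepsilon/4$, the last possibly shorter. The first ladder finds the interval containing $t$. By Lemma 3.1, a subset of $\mathcal H$ of diameter at most $2\varepsilon$ spans length at most $4\varepsilon$, so it has at most 18 readings. If $K$ contains every group, the plan ends here.

If not, merge $K$ into one group of weight $\omega=\sum_{i\in K}w_i$. This defines a concept $\mathcal M^\flat(x,\boldsymbol s_{-K})=\mathcal M(x\boldsymbol 1_K,\boldsymbol s_{-K})$ on at most $k+1$ groups. Merging does not increase distances, and a comparison for $\mathcal M^\flat$ is a comparison for $\mathcal M$. Apply Lemma 3.6 to $\mathcal M^\flat$.

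To check accuracy, fix $\boldsymbol s$ and let $\sigma_t=\mathcal M(\boldsymbol s_K,\boldsymbol 0)\le\omega^t$. Then $\mathcal M(\boldsymbol s)=\mathcal M^\flat(\sigma_t/\omega^t,\boldsymbol s_{-K})$. Two concepts with the same record have $d_K(t,t')\le\varepsilon/4$, so
$$|\mathcal M(\boldsymbol s)-\mathcal M'(\boldsymbol s)|\le\frac\varepsilon2+\omega^{t'}\Big|\frac{\sigma_t}{\omega^t}-\frac{\sigma_{t'}}{\omega^{t'}}\Big|\le\frac\varepsilon2+|\omega^{t'}-\omega^t|+|\sigma_t-\sigma_{t'}|\le\varepsilon.$$

In all cases, the number of records on $\mathcal H$ is at most
$$2^{O(k+1)}\min\big\{D_\varepsilon(\mathcal H)\log\log(1/\varepsilon),\ D_{\varepsilon/200}(\mathcal H)\big\}.$$
Find the record by Lemma 3.5, and return any member of $\mathcal H$ with that record. This proves both upper bounds.

**Part (a).** Let $R=4\varepsilon/(2-1/k)\in(2\varepsilon,4/9]$. Take power 1 and weights $\boldsymbol 1/k+\boldsymbol z$, where
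$$\textstyle\sum_iz_i=0,\qquad\|\boldsymbol z\|_1\le R,\qquad\|\boldsymbol z\|_\infty\le8/(9k).$$
The distance between two such concepts is $\|\boldsymbol z-\boldsymbol z'\|_1/2$.

Split the class into $k$ parts according to the index $i$ of a largest coordinate of $\boldsymbol z$. If $\boldsymbol z,\boldsymbol z'$ lie in part $i$ and $\|\boldsymbol z\|_1\le\|\boldsymbol z'\|_1$, then $z_i,z_i'\ge\|\boldsymbol z\|_1/(2k)$. Hence $\|\boldsymbol z-\boldsymbol z'\|_1\le(1-1/k)\|\boldsymbol z\|_1+\|\boldsymbol z'\|_1\le4\varepsilon$, and $D_\varepsilon\le k$.

For the query bound we use the standard kernel argument for linear measurements. Suppose that an algorithm makes at most $k/2-1$ comparisons when $\boldsymbol z=\boldsymbol 0$. The vectors orthogonal to $\boldsymbol 1$ and to all queried differences $\boldsymbol s-\boldsymbol s'$ form a subspace of dimension at least $k/2$. Intersect it with the cube $\|\boldsymbol z\|_\infty\le8/(9k)$. A vertex of this polytope has at least $k/2$ tight coordinates, so its $\ell_1$ norm is at least $4/9$. Scale it to a vector $\boldsymbol z$ of norm $R$. The concepts given by $\pm\boldsymbol z$ produce the same answers but are at distance $R>2\varepsilon$, so the algorithm fails.

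**Part (b).** We may assume that $\varepsilon$ is small. Let $b=2\varepsilon$, and let $J$ be the largest integer with $100^J/10\le\ln(1/(10b))$. For $1\le j\le J$, let $\mathcal M_j$ have power $p_j=1+100^{-j}$ and weights $(1-b^{p_j},b^{p_j})$. Each difference $\mathcal M_j(\boldsymbol s)-s_1$ has the sign of $s_2-s_1$ and magnitude at most $b$. Hence $D_\varepsilon=1$.

For $i<j$, let $z=100^j/10$ and $x=be^z\le1/10$. Then
$$\mathcal M_i(x,1)\le x(1+e^{-p_iz})\le x+be^{-10}.$$
Using $v_1\ge1-b$ and $(1+u)^{1/p}\ge1+u/(p(1+u))$, we also have
$$\mathcal M_j(x,1)\ge x(1+e^{-p_jz})^{1/p_j}-bx\ge x+\frac{be^{-0.1}}{1.01(1+e^{-10})}-\frac b{10}>x+0.79b.$$
The concepts are thus pairwise more than $\varepsilon$ apart, and an output in the class must identify the true one. This takes at least $\log J=\log\log\log(1/\varepsilon)-O(1)$ queries. $\square$

### 3.4 Entirely Unknown Weights

*Proof of Theorem 2.5.* **Upper bound.** Let $\eta=1/\lceil128n/\varepsilon\rceil$. As in the linear case [4], we search for the weights one coordinate at a time.

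1. Find the two groups with largest $v_i$, in order, using fewer than $2n$ comparisons. Call them 1 and 2, and put $x_i=v_i/v_1\le1$. Comparing $\boldsymbol e_i$ with $\min(c,1)\boldsymbol e_1$ tests whether $x_i\le c$.

2. By binary search, find $r\in\{\eta,2\eta,\dots,1\}$ with $(r-\eta)^2<x_2\le r^2$. Set $\hat x_1=1$ and $\hat x_2=r^2$.

3. Let $\theta=\log\|(1,x_2/r^2)\|_{1/t}$. This norm is at least 1 and lies in $[2^t-2\eta/r,2^t]$, so $0\le t-\theta\le3\eta/r$. Comparing $(r^2\boldsymbol e_1+\boldsymbol e_2)/2$ with $2^{c-1}r^2\boldsymbol e_1$ tests whether $\theta\le c$. Cut $[1/p,1/q]$ into at most $1+\tau/\eta$ pieces of length at most $\eta$. Find by binary search a piece containing $\max(\theta,1/p)$, and let $\hat t>0$ be its right endpoint. Then $|\hat t-t|\le4\eta/r$.

4. Since $v_1\ge1/n$, we can find $a\in[v_1,2v_1]$ with $O(\log n)$ comparisons. Let $h=n^{-\hat t}/(4a)$. For each $i\ge3$, test $x_i\le h,2h,3h,\dots$ until the answer is yes. Bisect the resulting interval $\lceil\log(1/\varepsilon)\rceil$ times, and let $\hat x_i$ be the final right endpoint.

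5. Return the concept with power $P=1/\hat t$ and weights proportional to $\hat x_i^P$.

For $i\ge2$ we have $v_i\le r^2$. Apply (3) and (4) with $b=r^2$, using $\lambda'\le1+Z=1+2\ln(1/r)\le2/r$. This gives
$$\big|\mathcal M(\boldsymbol s)-\|\boldsymbol v\circ\boldsymbol s\|_P\big|\le8nr\,|\hat t-t|\le32n\eta\le\varepsilon/4. \tag{7}$$
Every $i$ satisfies $v_1|\hat x_i-x_i|\le\varepsilon n^{-\hat t}/4$. Hence $F(\boldsymbol s)=v_1\|\hat{\boldsymbol x}\circ\boldsymbol s\|_P$ is within $\varepsilon/2$ of $\mathcal M$. The output is $F/F(\boldsymbol 1)$, which differs from $F$ by at most $|F(\boldsymbol 1)-1|\le\varepsilon/2$. It is therefore $\varepsilon$-accurate.

By Hölder's inequality and (7), the linear scans in Step 4 cost at most
$$n+8n^{\hat t}\|\boldsymbol v\|_1\le n+8n\|\boldsymbol v\|_P\le10n$$
queries. Step 2 costs $\log(1/\varepsilon)+O(\log n)$, and Step 3 costs at most $\log(1+\tau/\varepsilon)+O(\log n)$. The bisections cost $(n-2)\lceil\log(1/\varepsilon)\rceil$. Adding these gives the upper bound.

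**Lower bound.** Let $T$ consist of the positive numbers of the form $1/q-j\varepsilon$, with $j$ an integer, that lie in $[1/p,1/q]$. Then $|T|\ge(1+\tau/\varepsilon)/2$. Consider all pairs $(t,\boldsymbol\zeta)$ with $t\in T$, $\boldsymbol\zeta\in\mathbb Z^n$, $\zeta_1=0$ and $0\le\zeta_i\le1/\varepsilon$. There are at least $|T|\varepsilon^{-(n-1)}$ pairs. Each defines a concept with $v_i\propto e^{\varepsilon\zeta_i}$, for which $v_i\ge v_1\ge n^{-t}/e$. By (1), it suffices to show that a set of diameter at most $2\varepsilon$ accounts for only $2^{O(n)}$ pairs.

Take two such concepts in the set, and let $\boldsymbol s=\boldsymbol e_1+(v_1/v_2)\boldsymbol e_2$. Then $\mathcal M(\boldsymbol s)=2^tv_1$. Since $|v_i-v_i'|\le2\varepsilon$, the value $\mathcal M'(\boldsymbol s)$ is within $4\varepsilon$ of $2^{t'}v_1$. Thus $v_1|2^t-2^{t'}|\le6\varepsilon$ and $|t-t'|=O(n\varepsilon)$. Only $O(n)$ values of $t$ occur.

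Now suppose $t=t'$, and apply Lemma 3.3(ii) with $P=1/t$, $\boldsymbol u=(n^{-t}/e)\boldsymbol 1$ and $z_i=\ln(v_i'/v_i)$. Taking $\boldsymbol y=\boldsymbol u$ shows that $\nu(\boldsymbol z)\ge\|\boldsymbol z\|_1/(en)$, so $\|\boldsymbol z\|_1\le4en\varepsilon$. Here $\boldsymbol z=\varepsilon(\boldsymbol\zeta'-\boldsymbol\zeta+c\boldsymbol 1)$ for some real $c$. Rounding $c$ to the nearest integer $j$ gives $\|\boldsymbol\zeta'-\boldsymbol\zeta+j\boldsymbol 1\|_1\le12n$. This integer vector determines $\boldsymbol\zeta'-\boldsymbol\zeta$, because its first coordinate is $j$. By (2), each value of $t$ accounts for at most $2^{14n}$ pairs. $\square$
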